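# The Conditional Γ-Minimax Estimate of a Normal Mean Under General Bounds on the Prior Covariance Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study conditional Γ-minimax estimation in the normal linear model when the prior covariance matrix is only known to lie between two positive definite matrices. Pham, Bui, and Venkatesh proved that a formula of DasGupta and Studden is minimax if the data vector lies in the principal eigenspace of the bound difference. Outside the spherical case, this event has probability zero. We derive a ridge-type estimate that is exactly minimax on an explicit full-dimensional region around that eigenspace, with a sharp threshold. If the bound difference has at most two distinct eigenvalues, we obtain the analytical solution for all data. We also determine exactly when the earlier formula is minimax, and we prove the boundary conjecture of Pham et al. in every dimension. For arbitrary bounds and data, the minimax estimate is computable in polynomial time, and one second-order cone program approximates it with a dimension-free guarantee. A bivariate example shows that no general formula in radicals exists.**

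***Index Terms*—Conditional gamma-minimax, Löwner order, normal model, ridge estimate, robust Bayesian analysis, second-order cone programming.**

## I. Introduction

Let a parameter $\theta\in\mathbb R^K$, $K\ge2$, be observed through the conjugate normal model

$$y\mid\theta\sim\mathcal N(C\theta,R_{nn}),\qquad \theta\sim\mathcal N(\mu_\theta,R_{\theta\theta}).\tag{1}$$

The quantities $C$, $R_{nn}$ and $\mu_\theta$ are known, and $\Omega=C^TR_{nn}^{-1}C\succ0$. Of the prior covariance we know only that $R_{\min}\preceq R_{\theta\theta}\preceq R_{\max}$, where $0\prec R_{\min}\prec R_{\max}$. The posterior law of $\theta-\mu_\theta$ is $\mathcal N(\Sigma\eta,\Sigma)$, with

$$\Sigma=(R_{\theta\theta}^{-1}+\Omega)^{-1},\qquad \eta=C^TR_{nn}^{-1}(y-C\mu_\theta).\tag{2}$$

As the prior varies, $\Sigma$ fills a matrix interval $\mathcal S=\{\Sigma:\Sigma_{\min}\preceq\Sigma\preceq\Sigma_{\max}\}$. We measure all estimates from $\mu_\theta$. Under quadratic loss, the conditional Γ-minimax estimate $\hat\theta^*$ minimizes the largest posterior risk

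$$g(\hat\theta)=\max_{\Sigma\in\mathcal S}\left\{\|\hat\theta-\Sigma\eta\|^2+\operatorname{tr}\Sigma\right\}.\tag{3}$$

This principle goes back to Watson [15]. It was developed in [3] and [4] and remains in use in econometrics [13]. For the present class of priors, Leamer [8] showed that the posterior means fill an ellipsoid $\mathcal E$, and Pötzelberger and Polasek [11] studied the associated credible regions. Problem (3) involves more than $\mathcal E$, because the posterior mean and covariance vary together.

To describe what is known, let $D=\Sigma_{\max}-\Sigma_{\min}\succ0$ have largest eigenvalue $\lambda_1$, and put

$$\mu_{\max}=\Sigma_{\max}\eta,\qquad \gamma=\eta^TD\eta,\qquad \beta=\eta^T(\lambda_1I-D)\eta.\tag{4}$$

If $\gamma\le1$, then $\hat\theta^*=\mu_{\max}$ [10, Th. 1]. For $\gamma>1$, DasGupta and Studden [4] showed that

$$\hat\theta_{\rm DS}=\mu_{\max}-\frac{\gamma-1}{2\gamma}D\eta\tag{5}$$

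is minimax when $D=\lambda_1I$. Pham, Bui, and Venkatesh [10, Th. 3] weakened the hypothesis to $\beta=0$. To our knowledge, theirs is the strongest earlier result on (3). Since $\eta$ has a density, it applies with probability zero unless $D=\lambda_1I$. For other data, they proposed an algorithm that samples the boundary of $\mathcal E$. They justified it for $K=2$, conjectured the required boundary property for $K=3$, and left $K\ge3$ open.

Our first contribution is analytical. Theorem 2 replaces the hypothesis $\beta=0$ by

$$\beta\le\frac{\gamma}{\gamma-1},$$

and replaces (5) by a ridge-type estimate that agrees with (5) on eigenvectors of $D$. The threshold is sharp for every $\gamma>1$. Theorem 3 supplies the solution for all remaining data when $D$ has two distinct eigenvalues. Theorem 4 gives a necessary and sufficient condition for (5) itself.

Our second contribution concerns arbitrary $K$, $D$ and $\eta$. Theorem 1 proves the boundary conjecture. Theorem 5 shows that (3) can be minimized in polynomial time, although its inner problem maximizes a convex function.

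Section II states these results, Section III works out two examples, and Section IV concludes. The proofs are collected in the Appendices.

*Notation:* The symbol $\preceq$ denotes the Löwner order, and bd and conv denote boundary and convex hull. The eigenvalues of $D$ are $\lambda_1\ge\dots\ge\lambda_K$, with orthonormal eigenvectors $u_i$, and $\eta_i=u_i^T\eta$. We exclude the trivial case $\eta=0$ and write $\Phi=D^{-1}$, $v_0=D\eta/\gamma$ and $g^*=g(\hat\theta^*)$. An estimate is often represented by its displacement $x=\mu_{\max}-\hat\theta$, and $x^*$ corresponds to $\hat\theta^*$.

## II. The Γ-Minimax Estimate

### A. Analytical Solution

*1) Reduction of the Max Problem:* Write $\Sigma=\Sigma_{\max}-\Delta$ and $z=\Delta\eta$. In this variable Leamer's ellipsoid becomes

$$\mathcal Z=\mu_{\max}-\mathcal E=\{z:z^T\Phi z\le\eta^Tz\}.\tag{6}$$

Every nonzero $z\in\mathcal Z$ satisfies $0<\eta^Tz\le\gamma$. Put $\Delta_z=zz^T/\eta^Tz$ and $\Delta_0=0$. The following consequence of the Cauchy–Schwarz inequality identifies the largest posterior covariance compatible with a given posterior mean.

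**Lemma 1:** There is a matrix $\Delta$ with $0\preceq\Delta\preceq D$ and $\Delta\eta=z$ if and only if $z\in\mathcal Z$. In that case $\Delta_z$ is the least such matrix in the Löwner order.

In particular, the semi-definite programs in [10, eq. (22)] have a closed-form solution. Define $\phi_x(0)=0$ and, for $\eta^Tz>0$,

$$\phi_x(z)=\Big(1-\frac1{\eta^Tz}\Big)\|z\|^2-2x^Tz.\tag{7}$$

Let $h(x)=\max_{\mathcal Z}\phi_x\ge0$. We call the maximizers *active* and denote their set by $\mathcal A(x)$.

**Theorem 1:** For every $K$ and every $\hat\theta=\mu_{\max}-x$,

$$g(\hat\theta)=\operatorname{tr}\Sigma_{\max}+\|x\|^2+h(x).\tag{8}$$

The maximizers in (3) are the matrices $\Sigma_{\max}-\Delta_z$ with $z\in\mathcal A(x)$, and $\mathcal A(x)\subseteq\operatorname{bd}\mathcal Z$. Thus every worst-case posterior mean lies on $\operatorname{bd}\mathcal E$.

This proves the conjecture in [10, App. M]. The usual optimality condition for a convex max-function now takes the following form.

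**Proposition 1:** The minimax estimate is unique, and

$$x=x^*\iff x\in\operatorname{conv}\mathcal A(x).\tag{9}$$

We have $x^*=0$ if and only if $\gamma\le1$. For every $\hat\theta$,

$$\|\hat\theta-\hat\theta^*\|^2\le g(\hat\theta)-g^*.\tag{10}$$

Appendix A proves these three statements. From now on we assume $\gamma>1$.

*2) A Ridge-Type Estimate:* Let $\lambda_+=\max\{\lambda_i:\eta_i\ne0\}$. For $0\le\kappa<1/\lambda_+$, with sums over the indices such that $\eta_i\neq0$, define

$$m(\kappa)=\sum_i\frac{\lambda_i\eta_i^2}{1-\kappa\lambda_i},\qquad v(\kappa)=\frac1{m(\kappa)}\sum_i\frac{\lambda_i\eta_i}{1-\kappa\lambda_i}u_i,\qquad q(\kappa)=v(\kappa)^T\Phi v(\kappa).\tag{11}$$

Thus $\eta^Tv=1$ and $(\Phi-\kappa I)v=\eta/m$. As in trust-region methods [9], the shift $\kappa$ is fixed by a scalar equation.

**Lemma 2:** The left side of

$$m(\kappa)\,q(\kappa)\,[1+q(\kappa)]=2\tag{12}$$

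is strictly increasing, and (12) has exactly one root in $(0,1/\lambda_+)$. The equation is equivalent to $2\kappa\|v\|^2=q(1-q)$.

Evaluate $v$ and $q$ at this root, and set

$$\hat\theta_{\rm R}=\mu_{\max}-\frac{1-q}{2q}\,v.\tag{13}$$

If $\eta$ is an eigenvector of $D$, then $v=v_0$ and $q=1/\gamma$, so (13) reduces to (5).

**Theorem 2:** If $\beta\le\gamma/(\gamma-1)$, then $\hat\theta^*=\hat\theta_{\rm R}$ and

$$g^*=\operatorname{tr}\Sigma_{\max}+\|\mu_{\max}-\hat\theta_{\rm R}\|^2.$$

More generally, these conclusions hold whenever the root of (12) satisfies

$$\kappa\lambda_1\left(1+\|v\|\,\|\eta\|\right)\le1.\tag{14}$$

Lemma 2 and Theorem 2 are proved in Appendix B.

Together with the case $\gamma\le1$, Theorem 2 covers the whole cylinder $\beta\le1$, whose axis is the set treated in [10, Th. 3]. It also covers the ball $\lambda_1\|\eta\|^2\le4$, because its hypothesis can be written as $\lambda_1\|\eta\|^2\le\gamma^2/(\gamma-1)$.

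*3) Two Eigenvalues:* If $\eta$ involves only one eigenvalue besides $\lambda_1$, the failure of (14) leads to a closed form.

**Theorem 3:** Let $\eta=a_1e_1+a_2e_2$ with $a_1\ge0$ and $a_2>0$, where $e_1,e_2$ are unit eigenvectors of $D$ with eigenvalues $\lambda_1$ and $d<\lambda_1$. Put $k=(\lambda_1-d)/(\lambda_1\gamma)$.

- If (14) holds, then $\hat\theta^*=\hat\theta_{\rm R}$.
- If (14) fails, then $\hat\theta^*=\mu_{\max}-x^*$, where

$$x^*=\frac{\lambda_1(1-k)a_1}{2}\,e_1+\min\left\{\frac{d(1+k)a_2}{2},\ \frac{\lambda_1(1+k)a_2}{2}-\lambda_1\sqrt k\,\|\eta\|\right\}e_2.\tag{15}$$

In the second case the minimax risk is given by (8), with

$$h(x^*)=\max\left\{0,\ \tfrac14d(\lambda_1-d)(1+k)^2a_2^2-\lambda_1d\|\eta\|^2/\gamma\right\}.$$

See Appendix C for the proof. Theorems 2 and 3 solve the problem for all data whenever $D$ has at most two distinct eigenvalues. This includes every bivariate problem and, in any dimension, every $D$ that is a rank-one perturbation of a scaled identity.

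*4) The Range of the DasGupta–Studden Formula:* We can now say precisely when the earlier estimate is correct.

**Theorem 4:** The estimate (5) is minimax if and only if $\eta$ is an eigenvector of $D$ and $\beta\le\gamma/(\gamma-1)$. Equivalently, $D\eta=d\eta$ with $d\ge(1-1/\gamma)\lambda_1$.

Appendix D contains the proof. Any pair $\gamma>1$, $\beta>0$ is realized by an eigenvector of a suitable $D$, and (13) equals (5) there. Hence the threshold in Theorem 2 cannot be raised for any $\gamma$.

### B. Algorithm

For general data we cut $\operatorname{bd}\mathcal Z$ by the hyperplanes $\eta^Tz=s$. On each slice, (7) is a quadratic function on a sphere, whose maximum has an exact convex description [2]. One-parameter reductions of a similar kind are used for sums of Rayleigh quotients [14].

Choose a $K\times(K-1)$ matrix $V$ whose columns span $\eta^\perp$, with $V^T\Phi V=I$ and $V^TV=\operatorname{diag}(d_1,\dots,d_{K-1})$. For $0<s<\gamma$ put

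$$\begin{aligned}A_i(s)&=(s-1)(1-s/\gamma)\,d_i,\\ b(s,x)&=\sqrt{s(1-s/\gamma)}\;V^T\big((s-1)v_0-x\big),\\ c(s,x)&=s(s-1)\|v_0\|^2-2s\,v_0^Tx.\end{aligned}\tag{16}$$

Given $L\ge2$, let $s_j=\gamma\sin^2\big((2j-1)\pi/(4L)\big)$ for $j=1,\dots,L$. Consider the following second-order cone program in $x,t,\nu_j,w_{ij}$:

$$\begin{aligned}\min\quad&\|x\|^2+t\\ \text{s.t.}\quad&t\ge0,\qquad t\ge c(s_j,x)+\nu_j+\textstyle\sum_iw_{ij},\\ &b_i(s_j,x)^2\le w_{ij}\big(\nu_j-A_i(s_j)\big),\qquad w_{ij}\ge0,\qquad \nu_j\ge A_i(s_j).\end{aligned}\tag{17}$$

It has $O(KL)$ variables and constraints.

**Theorem 5:** The following hold for arbitrary $K$, $D$ and $\eta$ with $\gamma>1$.

1. If $x_L$ solves (17), then $\hat\theta_L=\mu_{\max}-x_L$ satisfies
$$\|\hat\theta_L-\hat\theta^*\|^2\le g(\hat\theta_L)-g^*\le\frac{\pi^2}{4L^2-\pi^2}\,g^*.\tag{18}$$
2. For rational $\Sigma_{\min},\Sigma_{\max},\eta$, an estimate with $g(\hat\theta)\le g^*+2^{-n}$ can be computed in time polynomial in $n$ and the bit length of the input. The dimension $K$ is part of the input.

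The proof is given in Appendix E.

*Remarks:*

- With $L=16$, the worst-case risk is within one percent of the minimax risk, whatever the dimension, the data, and the conditioning of $D$.
- Part 2 is a complexity statement, in the spirit of the results of [1] and [5] on a fixed number of quadratic forms. Program (17) is the method intended for computation.

## III. Examples

### A. The Scalar Equation Cannot Be Solved in Radicals

We take the example of [10, App. A]:

$$\Sigma_{\min}=I,\qquad\Sigma_{\max}=\operatorname{diag}(5,3),\qquad\eta=(1,1)^T/\sqrt3.$$

Here $\gamma=2$ and $\beta=2/3$, so Theorem 2 applies.

**Proposition 2:** In this example,

$$x^*=\frac{2-w^2}{2\sqrt3\,(2+w^2)}\,(2+w,\ 1-w)^T,$$

where $w\approx0.1173$ is the only real root of

$$2w^5+w^4+16w^3+16w^2+32w-4=0.\tag{19}$$

The vector $\hat\theta^*$ cannot be expressed in radicals over $\mathbb Q$.

Appendix F gives the proof. The resulting risk is $g^*\approx8.4266$. This agrees with the value $8.426$ obtained numerically in [10], where the risk of (5) is reported as $8.467$.

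### B. The Upper Bound Need Not Be a Worst Case

Let $D=\operatorname{diag}(2,1)$ and $\eta=(0,4)^T$. Then $\gamma=16$, $\kappa=15/32$ and $\|v\|\|\eta\|=1$, so (14) fails. Theorem 3 gives $x^*=(0,33/16)^T$ and $h(x^*)=577/256>0$. By (8), the risk of $\hat\theta^*$ under $\Sigma_{\max}$ is strictly below $g^*$. Proposition 4 of [10], which asserts equality whenever $\gamma>1$, therefore needs an additional hypothesis such as (14). That proposition is not used here.

## IV. Conclusion

The analytical solution of (3) for $\gamma>1$ was previously known on the principal eigenspace of $D$. We extended it to a full-dimensional region for every $D$, and to all data when $D$ has at most two distinct eigenvalues. For data outside Theorems 2 and 3 we give no formula. There the estimate is characterized by (9) and can be computed to any precision in polynomial time.

## Appendix A: Proofs of Lemma 1, Theorem 1, and Proposition 1

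*Proof of Lemma 1:* The case $z=0$ is clear. Let $0\preceq\Delta\preceq D$ and $\Delta\eta=z\ne0$. Then $\eta^Tz=\eta^T\Delta\eta>0$. For every $w$,

$$(w^Tz)^2=(w^T\Delta\eta)^2\le(w^T\Delta w)(\eta^Tz),$$

so $\Delta_z\preceq\Delta\preceq D$. The inequality $\Delta_z\preceq D$ is equivalent to $z^T\Phi z\le\eta^Tz$. Conversely, if $z\in\mathcal Z$, then $0\preceq\Delta_z\preceq D$ and $\Delta_z\eta=z$. ∎

*Proof of Theorem 1:* The risk at $\Sigma_{\max}-\Delta$ is

$$\operatorname{tr}\Sigma_{\max}+\|x-\Delta\eta\|^2-\operatorname{tr}\Delta.\tag{20}$$

For fixed $z=\Delta\eta$, Lemma 1 shows that $\Delta_z$ is the unique maximizer. This proves (8) and the description of the maximizers. Since $\mathcal S$ is compact, it also shows that $h(x)$ is attained.

For nonzero $z\in\mathcal Z$, the function $\xi\mapsto\phi_x(\xi z)$ on $\xi>0$ is a quadratic with leading coefficient $\|z\|^2>0$. It has no local maximum, so an interior point of $\mathcal Z$ cannot be active. The origin is itself a boundary point. ∎

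*Proof of Proposition 1:* The function $h$ is convex, so (8) gives existence, uniqueness and (10). The subdifferential of a maximum of smooth convex functions over a compact index set is the convex hull of the active gradients [7, Sec. D.4]. For (20) it equals $\operatorname{conv}\{2(x-z):z\in\mathcal A(x)\}$, which gives (9).

If $\gamma\le1$, then $\phi_0\le0$ on $\mathcal Z$, so $0\in\mathcal A(0)$. If $\gamma>1$, then $\phi_0(D\eta)>0$. Every point of $\mathcal A(0)$ then has $\eta^Tz>0$, and $0\notin\operatorname{conv}\mathcal A(0)$. ∎

We record a parametrization for later use. The nonzero boundary points of $\mathcal Z$ are exactly the points $z=w/Q$ with $\eta^Tw=1$ and $Q=w^T\Phi w$. For them $\eta^Tz=1/Q$, and

$$-Q^2\phi_x(z)=Q\left(\|w\|^2+2x^Tw\right)-\|w\|^2.\tag{21}$$

## Appendix B: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* From (11), $\|v\|^2=m'/m^2$ and $q=1/m+\kappa\|v\|^2$. Hence $2\kappa\|v\|^2=q(1-q)$ is equivalent to $2/m=q(1+q)$. Differentiation gives

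$$q'=\kappa\,\frac{mm''-2(m')^2}{m^3}\ge0,$$

where the sign follows from the Cauchy–Schwarz inequality. Since $m'>0$, the left side of (12) is strictly increasing. It equals $1+1/\gamma<2$ at $\kappa=0$ and tends to infinity as $\kappa\uparrow1/\lambda_+$. ∎

The main step toward Theorem 2 is to turn a quartic inequality into an eigenvalue condition.

**Lemma 3:** Let $v$ be any vector with $\eta^Tv=1$ and $q=v^T\Phi v<1$. Put

$$\kappa=\frac{q(1-q)}{2\|v\|^2},\qquad x=\frac{1-q}{2q}v,\qquad T=\|v\|\|\eta\|.$$

Then $h(x)=0$ if

$$(\Phi-\kappa I)v\in\operatorname{span}\{\eta\}\quad\text{and}\quad\Phi\succeq\kappa(1+T)I.\tag{22}$$

For $K=2$, condition (22) is also necessary.

*Proof:* Put $s=1/q>1$ and $G=\|v\|^2$, so that $2\kappa sG=1-q$. Fix a unit vector $r\perp\eta$ and write $\alpha=v^Tr$ and $r^T\Phi r=2\kappa b$, where $b>0$. At $w=v+\xi r$, the right side of (21) is

$$F(\xi)=(q+2\xi\,r^T\Phi v+2\kappa b\xi^2)\big(sG+(s+1)\alpha\xi+\xi^2\big)-(G+2\alpha\xi+\xi^2).$$

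By Theorem 1, $h(x)=0$ if and only if $F\ge0$ on $\mathbb R$ for every such $r$.

We have $F(0)=0$ and $F'(0)=2sG\,r^T(\Phi-\kappa I)v$. So the first condition in (22) is necessary, and we assume it from now on. Expansion gives

$$\frac{F(\xi)}{2\kappa\xi^2}=b\xi^2+\alpha\big(1+(s+1)b\big)\xi+(s+1)\alpha^2+sG(b-1).\tag{23}$$

Set

$$P=(s+1)b-1,\qquad M=(s-1)b+1,\qquad \tau=\sqrt{G/(G-\alpha^2)}.$$

Since $1=\eta^T(v-\alpha r)\le\|\eta\|\sqrt{G-\alpha^2}$, we have $1\le\tau\le T$. If $K=2$, then $v-\alpha r$ is parallel to $\eta$ and $\tau=T$.

Using $P^2-M^2=4sb(b-1)$, the discriminant of (23) equals

$$\alpha^2P^2-4sGb(b-1)=G\,(M^2-P^2/\tau^2).$$

Because $P>-1$ and $M>1$, it follows that $F\ge0$ if and only if $P\ge\tau M$.

Now let $S=(s+1)/(s-1)$, so that $q=\kappa G(1+S)$. The matrix of the quadratic form $\Phi-\kappa(1+\tau)I$ on the pair $(v,r)$ is

$$\kappa\begin{bmatrix}G(S-\tau)&-\tau\alpha\\-\tau\alpha&2b-1-\tau\end{bmatrix}.\tag{24}$$

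As $\tau^2\alpha^2=G(\tau^2-1)$, its determinant is

$$\kappa^2G\big[S(2b-1)+1-\tau(S+2b-1)\big]=\frac{2\kappa^2G}{s-1}\,(P-\tau M).$$

Under (22), the matrix (24) is positive semi-definite, because $\tau\le T$. Hence $P\ge\tau M$ for every $r$, and $h(x)=0$.

Conversely, let $K=2$ and $h(x)=0$. Then $T=\tau\le P/M<S$. So (24) has a positive first entry and a nonnegative determinant. Since $v,r$ form a basis, (22) follows. ∎

*Proof of Theorem 2:* Take $\kappa$, $v$ and $q$ at the root of (12). By Lemma 2, $0<q<1$ and $\kappa$ agrees with its definition in Lemma 3. If (14) holds, so does (22), and $h(x)=0$ for $x=\mu_{\max}-\hat\theta_{\rm R}$. Both $0$ and $z=v/q$ are then active, and $x=\frac12(1-q)z$ lies between them. By (9), $x=x^*$, and (8) gives the risk.

It remains to derive (14) from $\beta\le\gamma/(\gamma-1)$. With $q_0=1/\gamma$, this hypothesis reads

$$q_0(1-q_0)\le\frac1{\lambda_1\|\eta\|^2}.$$

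Let $r=v-v_0$. Then $r\perp\eta$ and $r^T\Phi v_0=0$, so

$$0\le q-q_0=r^T\Phi r=r^T\Phi v=\kappa\,r^Tv_\perp,$$

where $v_\perp$ is the projection of $v$ onto $\eta^\perp$. The vector $r$ is a combination of the $u_i$ with $\eta_i\neq0$. Therefore $r^T\Phi r\ge\|r\|^2/\lambda_+\ge\kappa\|r\|^2$, which gives $\|r\|\le\|v_\perp\|$. Consequently, with $T=\|v\|\|\eta\|$,

$$q-q_0\le\kappa\|v_\perp\|^2=\kappa(T^2-1)/\|\eta\|^2.$$

Combining these bounds,

$$2\kappa T^2=\|\eta\|^2q(1-q)\le\|\eta\|^2\big[q_0(1-q_0)+q-q_0\big]\le\frac1{\lambda_1}+\kappa(T^2-1).$$

Thus $\kappa\lambda_1(1+T^2)\le1$. Since $T\ge1$, (14) follows. ∎

## Appendix C: Proof of Theorem 3

The first case is Theorem 2, so suppose that (14) fails. Let $\mathcal P=\operatorname{span}\{e_1,e_2\}$, and use subscripts $1,2$ for coordinates along $e_1,e_2$. For $x,z\in\mathcal P$ define

$$\psi_x(z)=2(p-x)^Tz-\epsilon z_2^2-c_0,$$

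where

$$p=\tfrac{\lambda_1}2\big((1-k)a_1,\ (1+k)a_2\big)^T,\qquad \epsilon=\frac{\lambda_1}d-1,\qquad c_0=\frac{\lambda_1d\|\eta\|^2}\gamma\in(0,\lambda_1].$$

*Step 1: A concave representation.* Let $z\in\mathcal Z\cap\mathcal P$ be nonzero, with $s=\eta^Tz$ and $\sigma=z^T\Phi z/s\le1$. Then

$$\frac{\|z\|^2}s=\lambda_1\sigma-\frac{\epsilon z_2^2}s=c_0\sigma+\lambda_1k(a_1z_1-a_2z_2).$$

To check these identities, multiply by $s=a_1z_1+a_2z_2$ and compare the coefficients of $z_1^2$ and $z_2^2$. Since $2p^Tz=\lambda_1s-\lambda_1k(a_1z_1-a_2z_2)$, they give

$$\psi_x(z)=\Big(1-\frac1s\Big)(\lambda_1s-\epsilon z_2^2)-2x^Tz+(\lambda_1-c_0)(1-\sigma).\tag{25}$$

Hence $\psi_x=\phi_x$ at the nonzero boundary points of the ellipse $\mathcal Z\cap\mathcal P$, while $\psi_x(0)<0=\phi_x(0)$. Being affine in $z_1$, the function $\psi_x$ attains its maximum over the ellipse on the boundary. Therefore

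$$\max_{\mathcal Z\cap\mathcal P}\psi_x\le\max_{\mathcal Z\cap\mathcal P}\phi_x.\tag{26}$$

*Step 2: Reduction to the plane.* Let $x\in\mathcal P$ and $0\ne z\in\mathcal Z$. The orthogonal projection $\bar z$ of $z$ onto $\mathcal P$ lies in $\mathcal Z$ and has the same value of $s$. If $s\le1$, then $\phi_x(z)\le\phi_x(\bar z)$. If $s>1$, we use

$$\|z\|^2\le\lambda_1z^T\Phi z-\epsilon z_2^2\le\lambda_1s-\epsilon z_2^2$$

and (25) to obtain $\phi_x(z)\le\psi_x(\bar z)$. By (26), $h(x)$ is attained in $\mathcal P$. So the solution of the planar problem satisfies (9) in $\mathbb R^K$. The quantities in (14) are the same for both problems, and we may assume $K=2$.

*Step 3: There are two nonzero active points.* Let $x=x^*$, which is nonzero by Proposition 1. By (9), there is at least one nonzero active point. Suppose there is exactly one, say $z$. Then $x=\omega z$ with $0<\omega\le1$, and

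$$0\le h(x)=\|z\|^2(1-1/s-2\omega),\qquad s=\eta^Tz.$$

This forces $\omega<1$, so the origin is active and $h(x)=0$. Thus $2\omega=1-1/s>0$, and $x$ has the form in Lemma 3 with $v=z/s$ and $q=1/s$.

The necessity part of that lemma gives (22). In particular $\Phi-\kappa I\succ0$, so $v=v(\kappa)$. By Lemma 2, $\kappa$ is the root of (12). Now (22) implies (14), a contradiction.

*Step 4: The formula.* By Step 1, every nonzero active point maximizes the concave function $\psi_x$ over the ellipse. The midpoint of two such points is an interior maximizer, so the gradient of $\psi_x$ vanishes there. Hence $x_1=p_1$, every nonzero active point has second coordinate $\zeta=(p_2-x_2)/\epsilon$, and

$$h(x)=\epsilon\zeta^2-c_0\ge0.$$

By (9), $x_2=\omega\zeta$ for some $\omega\in[0,1]$, with $\omega=1$ if $h(x)>0$. Therefore $(\epsilon+\omega)\zeta=p_2>0$. It follows that $\zeta\ge p_2/(1+\epsilon)$ and $\zeta\ge\sqrt{c_0/\epsilon}$, with equality in at least one of the two. Thus

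$$x_2=p_2-\epsilon\zeta=\min\Big\{\frac{p_2}{1+\epsilon},\ p_2-\sqrt{\epsilon c_0}\Big\},\qquad h(x)=\max\Big\{0,\ \frac{\epsilon p_2^2}{(1+\epsilon)^2}-c_0\Big\}.$$

Substituting $1+\epsilon=\lambda_1/d$ and $\epsilon c_0=\lambda_1^2k\|\eta\|^2$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

If $D\eta=d\eta$, then $\beta=\gamma(\lambda_1/d-1)$, so the two stated conditions are equivalent. Their sufficiency follows from Theorem 2.

For necessity, suppose that $x=\frac12(\gamma-1)v_0$ is optimal, and let $t=h(x)$. For $r\perp\eta$ write $\alpha=v_0^Tr$, $N=\|r\|^2$ and $\rho=r^T\Phi r$. Apply (21) at $w=v_0+\xi r$, where $Q=1/\gamma+\rho\xi^2$. The quantity $Q^2(t-\phi_x(w/Q))$ is nonnegative and equals

$$H(\xi)=t\Big(\frac1\gamma+\rho\xi^2\Big)^2-\Big(1-\frac1\gamma\Big)(\alpha\xi+N\xi^2)+\rho\xi^2\big(\gamma\|v_0\|^2+(\gamma+1)\alpha\xi+N\xi^2\big).\tag{27}$$

We first exclude $t>0$. In that case every active point $z$ is nonzero, so $z=s(v_0+r)$ with $s=\eta^Tz\in(0,\gamma]$ and $r\perp\eta$. For this $r$ we have $H(1)=H'(1)=0$. Also $r\ne0$, because $H(0)>0$. The equation $H'(1)-2H(1)=0$ reads

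$$-\alpha\Big[(\gamma+1)\rho+1-\frac1\gamma\Big]=2t\Big(\rho^2-\frac1{\gamma^2}\Big)+2\rho N.$$

Substitute $\rho=1/s-1/\gamma$ and drop the positive term $2\rho N$. This yields

$$-s\alpha>2t\,\frac{\gamma-2s}{\gamma(\gamma+1)-2s}\ge2t\,\frac{\gamma-1-2s}{\gamma^2-1}.$$

The last inequality holds because the middle expression is concave on $[0,\gamma]$ and the right side is its chord. Since $s\alpha=v_0^T(z-sv_0)$, the affine function

$$\ell(z)=v_0^T\big(z-(\eta^Tz)v_0\big)+2t\,\frac{\gamma-1-2\eta^Tz}{\gamma^2-1}$$

is strictly negative on $\mathcal A(x)$. But $\ell(x)=0$, which contradicts (9).

Hence $t=0$. The linear coefficient of (27) must now vanish for every $r\perp\eta$. So $v_0$ is parallel to $\eta$, that is, $D\eta=d\eta$, and $\gamma\|v_0\|^2=d$. The quadratic coefficient then gives $d\rho\ge(1-1/\gamma)N$ for all $r\perp\eta$. If $d=\lambda_1$ there is nothing more to prove. Otherwise $u_1\perp\eta$, and the choice $r=u_1$ gives $d\ge(1-1/\gamma)\lambda_1$. ∎

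## Appendix E: Proof of Theorem 5

We have $V^T\Phi v_0=0$ and $v_0^T\Phi v_0=1/\gamma$. So the boundary points with $\eta^Tz=s$ are

$$z=sv_0+\sqrt{s(1-s/\gamma)}\,V\omega,\qquad\|\omega\|=1.$$

At such a point, $\phi_x(z)=c+\sum_i(A_i\omega_i^2+2b_i\omega_i)$ in the notation of (16). Optimize over the signs of the $\omega_i$ and put $p_i=\omega_i^2$. The sum becomes the concave function $\sum_i(A_ip_i+2|b_i|\sqrt{p_i})$ on the simplex. Lagrange duality for the constraint $\sum_ip_i=1$ shows that the maximum of $\phi_x$ on the slice is

$$\begin{aligned}&c+\min_\nu\Big\{\nu+\sup_{\omega\in\mathbb R^{K-1}}\sum_i\big((A_i-\nu)\omega_i^2+2b_i\omega_i\big)\Big\}\\ &\qquad=c+\min_{\nu\ge\max_iA_i}\Big\{\nu+\sum_i\frac{b_i^2}{\nu-A_i}\Big\}.\end{aligned}\tag{28}$$

Here $0/0=0$, and a positive number divided by zero is $+\infty$.

*Part 1:* Let $g_L\le g$ be obtained from (8) by restricting $z$ to the origin and the $L$ slices $s=s_j$. By (28), program (17) minimizes $g_L$. We claim that

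$$g_L\ge\Big(1-\frac{\pi^2}{4L^2}\Big)g.\tag{29}$$

Fix $x$. If the origin is active, then $g_L=g$ at $x$. Otherwise, for a unit vector $\omega$, consider

$$a(\vartheta)=\sqrt\gamma\,\sin(\vartheta/2)\,v_0+\cos(\vartheta/2)\,V\omega,\qquad\Delta(\vartheta)=a(\vartheta)a(\vartheta)^T.$$

Since $a^T\Phi a=1$, we have $0\preceq\Delta(\vartheta)\preceq D$. Moreover,

$$z=\Delta(\vartheta)\eta=\gamma\sin^2(\vartheta/2)\,v_0+\tfrac12\sqrt\gamma\,\sin\vartheta\;V\omega$$

lies on the slice $s=\gamma\sin^2(\vartheta/2)$, and $\Delta(\vartheta)=\Delta_z$ when $s>0$. Choose $\omega$ so that this curve passes through an active point, at $\vartheta=\vartheta_0$.

The entries of $\Delta(\vartheta)$ are trigonometric polynomials of degree at most one. Hence the risk (20) along the curve is a trigonometric polynomial $J$ of degree at most two, with $0\le J\le g=J(\vartheta_0)$. Bernstein's inequality states that $\|f'\|_\infty\le n\|f\|_\infty$ for a trigonometric polynomial of degree $n$. Applying it twice to $J-g/2$ gives $|J''|\le2g$. Since $J'(\vartheta_0)=0$,

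$$J(\vartheta)\ge g\,\big[1-(\vartheta-\vartheta_0)^2\big].$$

Modulo $2\pi$, one of the angles $\pm(2j-1)\pi/(2L)$ is within $\pi/(2L)$ of $\vartheta_0$. The corresponding point lies on the slice $s_j$. This proves (29). Therefore

$$\Big(1-\frac{\pi^2}{4L^2}\Big)g(\hat\theta_L)\le g_L(\hat\theta_L)\le g_L(\hat\theta^*)\le g^*,$$

and (18) follows with (10).

*Part 2:* We use two published results.

- A first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in the number, degrees and coefficient bit lengths of its polynomials [12].
- Suppose that a convex function on $\mathbb R^K$ can be evaluated at rational points to accuracy $2^{-n}$ in polynomial time. Then it can be minimized to accuracy $2^{-n}$ over a given rational ball in polynomial time [6, Th. 4.3.13].

Let $x$ and $t\ge0$ be rational. By Theorem 1, (28) and continuity at $s=\gamma$, the inequality $h(x)\le t$ is equivalent to the following statement: for every $s\in(0,\gamma)$ there is $\nu\in\mathbb R$ such that

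$$s\big[t-\phi_x(sv_0+r)\big]+\nu\big[r^T\Phi r-s(1-s/\gamma)\big]\ge0\quad\text{for all }r\perp\eta.\tag{30}$$

The multiplier in (28) has been rescaled by a positive factor.

In a rational basis of $\eta^\perp$, the left side of (30) is a quadratic polynomial in $K-1$ variables. It is nonnegative if and only if its symmetric $K\times K$ coefficient matrix $W(s,\nu)$ is positive semi-definite. This holds if and only if all coefficients of $\xi\mapsto\det(\xi I+W(s,\nu))$ are nonnegative.

The entries of $W$ are rational polynomials of degree at most three. So these coefficients are polynomials in $(s,\nu)$ of degree at most $3K$, and interpolation computes them in polynomial time. Thus $h(x)\le t$ is a sentence of polynomial size in two real variables, and it can be decided in polynomial time.

On $\mathcal Z$ we have $\|z\|^2\le\gamma\operatorname{tr}D$, so $0\le h(x)\le\|x\|^2+2\gamma\operatorname{tr}D$. Bisection on $t$ therefore evaluates (8) to accuracy $2^{-n}$ in polynomial time. By (9), $x^*\in\mathcal Z$, so $x^*$ lies at distance at least one from the boundary of the ball of radius $2+\gamma\operatorname{tr}D$ about the origin. Minimizing (8) over this ball completes the proof. ∎

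## Appendix F: Proof of Proposition 2

Here $\Phi=\operatorname{diag}(1/4,1/2)$. Since $\eta^Tv=1$, we may write $v=(2+w,1-w)^T/\sqrt3$. Then

$$q=\frac{2+w^2}4,\qquad\|v\|^2=\frac{5+2w+2w^2}3.$$

The two entries of $(\Phi-\kappa I)v$ are equal, so $3w=4\kappa(1+2w)$. Substitution into $2\kappa\|v\|^2=q(1-q)$ gives

$$8w(5+2w+2w^2)=(1+2w)(4-w^4),$$

which is (19). The formula for $x^*$ follows from (13). The polynomial $f$ in (19) has only one real root, because

$$f'(w)=w^2(10w^2+4w+1)+(47w^2+32w+32)>0.$$

Next,

$$f\equiv2(w+2)\big((w-1)^4-2\big)\pmod 5,\qquad f\equiv(w-1)^2(2w^3+5w^2+3w+3)\pmod 7.$$

The quartic factor is irreducible over $\mathbb F_5$. Indeed, a fourth root of $2$ has multiplicative order $16$, and $5$ has order four modulo $16$. So if $f$ were reducible over $\mathbb Q$, it would have a rational root. None of the candidates $\pm\frac12,\pm1,\pm2,\pm4$ is a root. Hence $f$ is irreducible.

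The cubic factor has no root in $\mathbb F_7$. By Hensel's lemma, $f$ has an irreducible cubic factor over $\mathbb Q_7$, so the order of its Galois group is divisible by three. A solvable transitive subgroup of $S_5$ has order dividing $20$. Thus $w$ is not expressible in radicals. Since $w=(x_1^*-2x_2^*)/(x_1^*+x_2^*)$ and $\mu_{\max}=(5,3)^T/\sqrt3$, neither is $\hat\theta^*$. ∎
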